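\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Rey}{\mathrm{Re}}
\newcommand{\KL}{\mathrm{KL}}

\title{Testing the viscosity of two-dimensional stochastic flows\\ from a fixed number of Fourier modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider a planar stochastic fractional heat equation with known trace class additive noise and an unknown nonlinearity, of arbitrary strength, that conserves energy and enstrophy. The main example is the Navier--Stokes equation with free-slip boundary conditions. The first $N$ Fourier modes are observed on $[0,T]$, and the viscosity $\theta_0$ is tested against $(1+\delta)\theta_0$. Suppose that the mean wavenumber of the forcing lies below the second wavenumber of the domain. We prove that, for every $N\ge1$ and initial data of controlled size, the shortest time in which both errors can be made at most $\alpha$ is
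$\theta_0^{-1}\delta^{-2}e^{1/(\delta N)}\ln(1/\alpha)$,
up to constant factors in front and in the exponent. In particular, one Fourier mode suffices for the Navier--Stokes equation, with error bounds that are uniform in the Reynolds number. Without the condition on the forcing, the upper bound still holds when $N\ge C/\delta$, and it holds for the Navier--Stokes equation and every $N$ with constants that depend on the Reynolds number. If the mean forcing wavenumber exceeds the first unobserved wavenumber, no finite time is enough. The lower bounds concern the whole class of nonlinearities, not the Navier--Stokes equation alone.

\bigskip
\noindent{\bf Keywords:} hypothesis testing for SPDE; stochastic Navier--Stokes equation; error estimates; minimax observation time; energy and enstrophy.

\smallskip
\noindent{\bf MSC2020:} 60H15, 62M02, 35Q30.
\end{abstract}

\section{Introduction}

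In the spectral approach to inference for Stochastic Partial Differential Equations (SPDEs), which goes back to \cite{HKR}, the data are the first $N$ Fourier modes of one path on a time interval $[0,T]$; see the survey \cite{Cia}. Cialenco and Xu developed tests for the viscosity of the stochastic fractional heat equation in this setting \cite{CX15}. In \cite{CX14} they asked how large $T$ and $N$ must be for the Type~I and Type~II errors to fall below a prescribed level. They gave explicit thresholds, down to $N=1$, and proposed composite hypotheses and more general evolution equations as the next step. Their analysis depends on linearity, which makes the modes independent Ornstein--Uhlenbeck processes.

For a nonlinear equation the unobserved modes act on the observed ones, and this action can look like additional viscosity. Earlier work removes the difficulty by observing more. For the stochastic Navier--Stokes equation \cite{CGH} and for reaction--diffusion systems \cite{PS}, consistency is proved as $N\to\infty$, where the nonlinearity is of lower order. The large time estimator of \cite{NS} uses the enstrophy of the whole flow. For deterministic flows, the recovery results of \cite{CHL,Mar22,BH,MSW} require nondegeneracy conditions and sufficiently many modes, their number depending on the flow. We know of no earlier result that identifies the viscosity of the stochastic equation from a fixed number of modes at every Reynolds number.

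The goal of this paper is to answer the question of \cite{CX14} for two-dimensional flows, when $N$ is arbitrary and the nonlinearity is not small. We treat the nonlinearity as a nuisance parameter, of which we know only that it conserves energy and enstrophy. Under a condition that the forcing be of large scale, we find the minimal observation time for all $N$, up to constant factors in front and in the exponent (Theorem~\ref{th:main}). For $N=1$ this condition is also necessary, apart from its boundary case. For the Navier--Stokes equation with free-slip boundary conditions we obtain a test that uses a single mode. It works at every Reynolds number, and under the forcing condition its error bounds do not depend on that number (Corollary~\ref{cor:NS}).

The test is based on rare excursions of the first mode. The two conservation laws trap its square between two processes whose equations do not contain the nonlinearity. The main step of the proof shows that their moments agree up to a factor that stays bounded as the order grows. High moments therefore reveal the viscosity.

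That the two invariants constrain transfers between scales is classical \cite{Fjo,Mar86}. The use of their stochastic balance relations for bounds uniform in the viscosity is developed in \cite{KS}; see also the condensation bounds in \cite{SW}. Our simplest estimator, $\hat\theta_1$ below, is a truncated balance estimator of the type studied in \cite{NS}. Taking a median over blocks is a standard device \cite{NY}.

The paper is organized as follows. Section~\ref{sec:setup} sets up the problem and states the main result, and Section~\ref{sec:balance} collects consequences of the balance relations. In Section~\ref{sec:T} we construct the test and bound its errors for large times. In Section~\ref{sec:N} we prove the lower bounds, which show what can be gained by increasing $N$. Section~\ref{sec:end} discusses discrete sampling and open problems.

\subsection{Setup of the problem and the main result}\label{sec:setup}

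Let $G\subset\bR^2$ be a bounded simply connected domain that is smooth or a rectangle. Let $h_k$ be orthonormal eigenfunctions of the Dirichlet Laplacian, $-\Delta h_k=\lambda_k^2h_k$. We dilate $G$ so that $1=\lambda_1<\lambda_2\le\lambda_3\le\cdots$. For fixed $\beta>0$ and $\gamma>1$ we consider
\begin{equation}\label{eq:spde}
dU+\theta(-\Delta)^\beta U\,dt=B\,dt+\sigma\sum_{k\ge1}\lambda_k^{-\gamma}h_k\,dw_k,\qquad U(0)=U_0,
\end{equation}
where $\theta,\sigma>0$ and the $w_k$ are independent Brownian motions for a filtration $(\cF_t)$. For $B=0$ this is the equation of \cite{CX14}. Put
\[
\mu_k=\lambda_k^{-2},\qquad a_k=\lambda_k^{2\beta},\qquad q_k=\lambda_k^{-2\gamma}.
\]
By Weyl's law $\mu_k\asymp 1/k$, so $\sum_kq_k<\infty$. The modes $u_k=(U,h_k)$ satisfy
\begin{equation}\label{eq:modes}
du_k=(-\theta a_ku_k+b_k)\,dt+\sigma\sqrt{q_k}\,dw_k,\qquad b_k=(B,h_k).
\end{equation}
We think of $U$ as a vorticity. The enstrophy and the energy are $Z=\sum_ku_k^2=\|U\|^2$ and $E=\sum_k\mu_ku_k^2$.

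A continuous adapted $L^2(G)$-valued process $U$ is a \emph{conservative solution} with viscosity $\theta$ if the following hold. First, $\bE\|U_0\|^2<\infty$ and $\sum_ka_ku_k^2$ is locally integrable in time. Second, \eqref{eq:modes} holds with some progressively measurable, locally integrable $b_k$. Third, the balance relation
\begin{equation}\label{eq:balance}
d\sum_k\nu_ku_k^2=\Big(\sigma^2\sum_k\nu_kq_k-2\theta\sum_k\nu_ka_ku_k^2\Big)dt+2\sigma\sum_k\nu_k\sqrt{q_k}\,u_k\,dw_k
\end{equation}
holds for $\nu_k=1$ and for $\nu_k=\mu_k$. In other words, $B$ drops out of It\^o's formula for $Z$ and for $E$.

The Navier--Stokes equation with free-slip boundary conditions is the case
\begin{equation}\label{eq:NS}
\beta=1,\qquad B=-v\cdot\nabla U,\qquad v=\nabla^\perp(-\Delta)^{-1}U .
\end{equation}
Its Reynolds number is $\Rey=\sigma\theta^{-3/2}$. For nonrandom $U_0\in L^2$ it has a unique solution in $C([0,T];L^2)\cap L^2(0,T;H_0^1)$. This follows from the variational theory for locally monotone coefficients \cite[Chapter~5]{LR}, by Ladyzhenskaya's inequality and $\|v\|_{L^4}\le C\|U\|$. Since $(B,U)=(B,(-\Delta)^{-1}U)=0$, this solution is conservative. Integration by parts gives $|b_1|\le\|\nabla h_1\|_\infty\|U\|^2$.

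Any locally Lipschitz $B=B(U)$ with the same two orthogonality properties that depends on and acts on finitely many modes also gives a conservative solution. We call such $B$ a \emph{finite nonlinearity}.

The injection rates of enstrophy and energy define the mean forcing wavenumber $\lambda_f$:
\[
\epsilon_Z=\sum_kq_k,\qquad \epsilon_E=\sum_k\mu_kq_k,\qquad \lambda_f^2=\epsilon_Z/\epsilon_E .
\]
As $\gamma$ increases from $1$ to $\infty$, $\lambda_f$ decreases strictly and continuously from $\infty$ to $1$. Hence there is $\gamma_0(G)\in(1,\infty)$ such that $\lambda_f<\lambda_2$ if and only if $\gamma>\gamma_0(G)$. For a square, $\gamma_0<2$. Indeed, the $\mu_k$ are then the numbers $2/(m^2+n^2)\le1/(mn)$, with $\mu_2=\mu_3=2/5$, and so
$\sum_k\mu_k^2(\mu_k-\mu_2)\ge\frac35-\frac25(\frac{\pi^4}{36}-\frac32)>0$.

We assume that $G,\beta,\gamma,\sigma$ are known, and we observe $(u_1,\dots,u_N)$ on $[0,T]$. Let $\theta_1=(1+\delta)\theta_0$ with $\delta\in(0,1]$. For $i=0,1$ consider the composite hypotheses
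\[
\cH_i:\quad U\text{ is a conservative solution with viscosity }\theta_i,\text{ and }\ \theta_i\,\bE\|U_0\|^2\le\sigma^2\epsilon_Z .
\]
The last condition allows $U_0=0$ as well as stationary initial data. Let $T^*=T^*(N,\delta,\alpha)$ be the infimum of those $T$ for which some rejection region $R\subset C([0,T];\bR^N)$ has Type~I error at most $\alpha$ throughout $\cH_0$ and Type~II error at most $\alpha$ throughout $\cH_1$.

\begin{theorem}\label{th:main}
There are $c,C>0$, depending only on $G,\beta,\gamma$, such that the following holds for all $\theta_0,\sigma>0$, $N\ge1$, $\delta\in(0,1]$ and $\alpha\in(0,1/4]$.
\begin{enumerate}
\item[(i)] If $\lambda_f<\lambda_2$, or if $N\ge C/\delta$, then
\[
\frac{c}{\theta_0\delta^2}\,e^{c/(\delta N)}\ln\frac1\alpha\ \le\ T^*\ \le\ \frac{C}{\theta_0\delta^2}\,e^{C/(\delta N)}\ln\frac1\alpha .
\]
The lower bound holds without either assumption.
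\item[(ii)] If $\lambda_f>\lambda_{N+1}$, then $T^*=\infty$.
\end{enumerate}
\end{theorem}

For comparison, the threshold in \cite[Theorem~2.1]{CX14} for the linear equation contains the term $\ln(1/\alpha)/(\theta_0\delta^2M)$, with $M=\sum_{k\le N}a_k$. When the nonlinearity is unknown, additional modes play a different role. Under the forcing condition they reduce the time exponentially until $N\asymp1/\delta$, and after that they gain at most a constant factor.

\subsection{Balance relations and some auxiliary results}\label{sec:balance}

The substitution $U(t)\mapsto\sigma^{-1}\sqrt\theta\,U(t/\theta)$ turns a conservative solution into one with $\theta=\sigma=1$. We use these units in this subsection and in the proofs of Section~\ref{sec:T}. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $G,\beta,\gamma$ and may change from line to line. Time averages are written $\av F=T^{-1}\int_0^TF\,dt$. We fix
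\[
z_*=e^8\epsilon_Z,\qquad \eta=e^{-4}/2,\qquad \kappa_1=1-1/a_2,\qquad\kappa_2=1/(1-\mu_2).
\]

We shall use the dissipation outside the first mode, and one combination of the invariants:
\[
V=\sum_{k\ge2}a_ku_k^2,\qquad X=\frac{E-\mu_2Z}{1-\mu_2}=\sum_k\xi_ku_k^2,\qquad \xi_k=\frac{\mu_k-\mu_2}{1-\mu_2}.
\]
Relation \eqref{eq:balance} holds for $\nu_k=\xi_k$ by linearity. The number $\epsilon_X=\sum_k\xi_kq_k$ is positive exactly when $\lambda_f<\lambda_2$. We have $a_1=q_1=\xi_1=1$, while $a_k\ge a_2>1>q_k$ and $\xi_k\le0$ for $k\ge2$. Therefore
\begin{gather}
X\le u_1^2\le E\le Z,\qquad Z-X\le\kappa_2V,\label{eq:sandwich}\\
\sum_ka_ku_k^2\ge Z+\kappa_1V,\qquad\sum_kq_ku_k^2\le Z,\label{eq:Zcoef}\\
\sum_k\xi_ka_ku_k^2\le X,\qquad\sum_k\xi_k^2q_ku_k^2\ge X .\label{eq:Xcoef}
\end{gather}
In particular, \eqref{eq:balance} and \eqref{eq:Zcoef} give
\begin{equation}\label{eq:decay}
\bE[Z(t+s)\mid\cF_t]\le e^{-2s}Z(t)+\epsilon_Z/2 .
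\end{equation}

\begin{lemma}\label{lem:moments}
Let $Z(0)\le z_*$ and $T\ge1$. Then $\sup_t\bE e^{Z(t)/2}\le C$. Let $\Phi=\sum_k\nu_ku_k^2$ be one of $Z,E,X$, and let $j\ge1$, with $j\ne2$ if $\Phi=X$. Then
\begin{equation}\label{eq:identity}
\Big\langle\Phi_+^{j-1}\sum_k\nu_ka_ku_k^2\Big\rangle
=\frac{\epsilon_\Phi}2\av{\Phi_+^{j-1}}+(j-1)\Big\langle\Phi_+^{j-2}\sum_k\nu_k^2q_ku_k^2\Big\rangle+R_j^\Phi,
\end{equation}
where $\bE|R_j^\Phi|\le C4^jj!/\sqrt T$. Here $\Phi_+^0=1$, and the term with the factor $j-1$ is absent for $j=1$.
\end{lemma}

\begin{proof}
By \eqref{eq:Zcoef}, the drift of $e^{Z/2}$ is at most $\frac12(\epsilon_Z-Z)e^{Z/2}\le C-e^{Z/2}$. Localization and Fatou's lemma give the first claim. It implies $\bE Z(t)^j\le C2^jj!$.

Apply It\^o's formula to $\Phi$ if $j=1$ and to $\Phi_+^j$ otherwise, and divide by $2jT$. This gives \eqref{eq:identity}. The remainder consists of boundary terms, of mean absolute value at most $C2^jj!/T$, and of
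$T^{-1}\sum_k\int_0^T\Phi_+^{j-1}\nu_k\sqrt{q_k}\,u_k\,dw_k$.
The variance of the latter is at most $CT^{-1}\sup_t\bE Z^{2j-1}\le C16^j(j!)^2/T$.
\end{proof}

\section{The case of large times}\label{sec:T}

We first explain the choice of the statistic. The observed parts of the three sums in \eqref{eq:identity} for $\Phi=E$ are
\[
E_N=\sum_{k\le N}\mu_ku_k^2,\qquad D_N=\sum_{k\le N}\mu_ka_ku_k^2,\qquad S_N=\sum_{k\le N}\mu_k^2q_ku_k^2 .
\]
If we drop the remainder and the unobserved modes, and return to the original units, we are led to
\begin{equation}\label{eq:thetaj}
\hat\theta_j=\sigma^2\,\frac{\frac12\epsilon_E\av{E_N^{j-1}}+(j-1)\av{E_N^{j-2}S_N}}{\av{E_N^{j-1}D_N}},\qquad j\ge1 .
\end{equation}
The denominator is almost surely positive, because $u_1$ has nonzero quadratic variation. The unobserved modes bias each $\hat\theta_j$. We shall see that the leading errors cancel in a product over consecutive $j$, so we put
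\[
\hat\theta^{(p)}=\Big(\prod_{j=p+1}^{2p}\hat\theta_j\Big)^{1/p}\quad(p\ge1),\qquad\hat\theta^{(0)}=\hat\theta_1 .
\]
For $N=1$ this is $\sigma^2\big(\av{u_1^{2p}}\av{u_1^{4p}}^{-1}\prod_{j=p+1}^{2p}(j-1+\epsilon_E/2)\big)^{1/p}$.

Finally, we divide $[0,T]$ into $n$ equal blocks, compute $\hat\theta^{(p)}$ on each of them, and let $\hat\theta^{(p,n)}$ be a median of the results. The nonlinearity does not enter these formulas.

\begin{theorem}\label{th:upper}
There are constants $C_1,C_2$ with the following property. Let $U$ be a conservative solution with viscosity $\theta$, let $N,n\ge1$ and $\delta\in(0,1]$, and assume one of the conditions
\begin{enumerate}
\item[(a)] $\lambda_f<\lambda_2$;
\item[(b)] $|b_1|\le K\|U\|^2$ for a constant $K$;
\item[(c)] $N\ge C_1/\delta$.
\end{enumerate}
Take $p=\lceil C_1(1+1/(\delta N))\rceil$ in cases (a) and (b), and $p=0$ in case (c). If
\[
\theta T\ge C_2\,n\,\delta^{-2}e^{C_2/(\delta N)},
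\]
then
\begin{equation}\label{eq:upper}
\bP\Big(\big|\ln(\hat\theta^{(p,n)}/\theta)\big|>\delta\Big)\le\Big(1+\frac{\theta\,\bE\|U_0\|^2}{\sigma^2\epsilon_Z}\Big)e^{-n}.
\end{equation}
The constants depend only on $G,\beta,\gamma$ and, in case (b), on an upper bound for $K\sigma\theta^{-3/2}$.
\end{theorem}

The ratio $\hat\theta^{(p,n)}/\theta$ is unchanged by the substitution of Section~\ref{sec:balance}, and $K$ becomes $K\sigma\theta^{-3/2}$. So we may take $\theta=\sigma=1$. In case (b), constants may from now on depend on $K$. Write
\[
z_j=\av{Z^j},\qquad x_j=\av{X_+^j},\qquad v_j=\av{Z^{j-1}V}.
\]
Conditions (a) and (b) are needed only for the next lemma.

\begin{lemma}\label{lem:seed}
Assume (a) or (b), and $Z(0)\le z_*$. There is a constant $s\in(0,1]$ such that $\bP(x_1<s)\le\eta/2$ for $T\ge C$.
\end{lemma}

\begin{proof}
In case (a), \eqref{eq:identity} and \eqref{eq:Xcoef} give $x_1\ge\epsilon_X/2-|R_1^X|$ with $\epsilon_X>0$. Markov's inequality finishes the proof.

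In case (b), let $Y=Z-X$, so that $0\le Y\le\kappa_2Z$. By \eqref{eq:balance}, the drift of $Y$ is at most $\epsilon_Z-\epsilon_X-2Y$, and its martingale part does not involve $w_1$. With $\Lambda=1+K$ we have $|b_1-u_1|\le\Lambda(1+X_++Y)$. For $\tau>0$, the drift of $F=\cosh(\tau u_1)e^{-\tau\Lambda Y}$ is therefore at least
\[
F\Big(\frac{\tau^2}2-\tau\Lambda(1+X_++Y)+\tau\Lambda(2Y-\epsilon_Z+\epsilon_X)\Big).
\]
We fix $\tau$ so large that this is at least $F(1-\tau\Lambda X_+)$.

We have $F\le e^{\tau\sqrt Z}$, and the rate of quadratic variation of $F$ is at most $CF^2(1+Z)$. It\^o's formula and Lemma~\ref{lem:moments} give
\[
\av F\le\tau\Lambda\av{FX_+}+|R|\le\tau\Lambda\av{F^2Z}^{1/2}x_1^{1/2}+|R|,\qquad\bE|R|\le C/\sqrt T .
\]
By Jensen's inequality, $\av F\ge\exp(-\tau\Lambda\kappa_2z_1)$. With probability at least $1-\eta/2$ we have $z_1\le C$, $\av{F^2Z}\le C$ and $|R|\le C/\sqrt T$. For large $T$ these bounds force $x_1\ge c$.
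\end{proof}

We now estimate the error on one block.

\begin{proposition}\label{prop:block}
Assume (a) or (b), and $Z(0)\le z_*$. There are constants $j_0$ and $C$ such that, for all $N\ge1$, $p>j_0$, $\delta\in(0,1]$ and $T\ge C^p\delta^{-2}$,
\[
\bP\Big(|\ln\hat\theta^{(p)}|>\delta+C\mu_{N+1}/p\Big)\le\eta .
\]
\end{proposition}

\begin{proof}
Put
\[
\kappa_3=2+\tfrac12(\epsilon_Z+|\epsilon_X|),\qquad L=8\kappa_3/\kappa_1,\qquad j_0=\lceil2\kappa_2L\rceil,\qquad c_0=s^{j_0}/j_0!\,.
\]
Note that $j_0\ge16\kappa_3$. Let $\Omega_0$ be the event that $x_1\ge s$ and that all remainders in \eqref{eq:identity} with $j\le2p$ satisfy
\[
|R_j^\Phi|\le\frac{\delta c_04^{-p}}{2p}\,j!\,.
\]
By Lemmas~\ref{lem:moments} and~\ref{lem:seed}, $\bP(\Omega_0)\ge1-\eta$ if $T\ge C^p\delta^{-2}$. The rest of the proof is deterministic and takes place on $\Omega_0$.

\medskip\noindent\emph{Step 1: two recursions.}
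From \eqref{eq:identity}, \eqref{eq:Zcoef} and \eqref{eq:Xcoef},
\begin{align}
z_j+\kappa_1v_j&\le(j-1+\epsilon_Z/2)z_{j-1}+|R_j^Z|,&&j\ge1,\label{eq:Zrec}\\
x_j&\ge(j-1+\epsilon_X/2)x_{j-1}-|R_j^X|,&&j\ge3.\label{eq:Xrec}
\end{align}
Iterating \eqref{eq:Zrec} from $z_0=1$ gives $z_{j_0}\le C$. Jensen's inequality gives $x_{j_0}\ge s^{j_0}=c_0\,j_0!$.

Let $j_0<j\le2p$, and suppose that $x_{j-1}\ge c_02^{-(j-1)}(j-1)!$. Then $|R_j^\Phi|\le\delta x_{j-1}$, and \eqref{eq:Xrec} gives $x_j\ge(j-\kappa_3)x_{j-1}\ge\frac j2x_{j-1}$. By induction, for all $j_0<j\le2p$,
\begin{gather}
x_j\ge c_02^{-j}j!,\qquad|R_j^\Phi|\le\delta x_{j-1},\label{eq:rem}\\
x_j\ge(j-\kappa_3)x_{j-1},\qquad z_j+\kappa_1v_j\le(j+\kappa_3)z_{j-1}.\label{eq:rec}
\end{gather}

\medskip\noindent\emph{Step 2: the moments of $X_+$ and $Z$ are comparable.}
Let $\Delta_j=\ln(z_j/x_j)\ge0$ and $g_j=v_j/z_j$. Then $\Delta_{j_0}\le C$, and \eqref{eq:rec} implies
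\begin{equation}\label{eq:gap}
\Delta_j\le\Delta_{j-1}+\frac{4\kappa_3}j-\ln(1+\kappa_1g_j),\qquad j_0<j\le2p .
\end{equation}
On the other hand, $X_+^j\ge Z^j(1-\kappa_2V/Z)_+^j$ by \eqref{eq:sandwich}. Jensen's inequality for the probability measure $Z^jdt/(Tz_j)$ on $[0,T]$ yields
\begin{equation}\label{eq:jensen}
x_j/z_j\ge(1-\kappa_2g_j)_+^j .
\end{equation}
If $g_j\ge L/j$, then $\ln(1+\kappa_1g_j)\ge\ln(1+8\kappa_3/j)\ge4\kappa_3/j$, so $\Delta_j\le\Delta_{j-1}$ by \eqref{eq:gap}. If $g_j<L/j$, then $\kappa_2g_j\le1/2$, so $\Delta_j\le2\kappa_2L$ by \eqref{eq:jensen}. Hence $\Delta_j\le\max(\Delta_{j_0},2\kappa_2L)\le C$ for $j_0\le j\le2p$.

Summing \eqref{eq:gap} over $p\le j\le2p$, we now get $\sum_{j=p}^{2p}\ln(1+\kappa_1g_j)\le C$. In particular each of these $g_j$ is bounded. We conclude that
\begin{equation}\label{eq:key}
z_j\le Cx_j\quad(p\le j\le2p),\qquad\sum_{j=p}^{2p}g_j\le C .
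\end{equation}

\medskip\noindent\emph{Step 3: the effect of the unobserved modes.}
Write $\mu=\mu_{N+1}$. We have $E-E_N\le\mu\sum_{k>N}u_k^2\le\kappa_2\mu(Z-E)$. By convexity, for every integer $i\ge1$,
\begin{equation}\label{eq:powers}
0\le E^i-E_N^i\le iE^{i-1}(E-E_N)\le\kappa_2\mu\,iE^{i-1}(Z-E)\le\kappa_2\mu Z^i .
\end{equation}
Define
\[
m_j^N=\av{E_N^j},\qquad d_j^N=\frac{\av{E_N^{j-1}D_N}}{m_j^N},\qquad s_j^N=\frac{\epsilon_E}2+(j-1)\frac{\av{E_N^{j-2}S_N}}{m_{j-1}^N},
\]
and define $m_j^\infty,d_j^\infty,s_j^\infty$ in the same way using all modes. By \eqref{eq:sandwich}, \eqref{eq:key} and \eqref{eq:powers},
\begin{equation}\label{eq:m}
cz_j\le x_j\le m_j^N\le m_j^\infty\le z_j,\qquad m_j^\infty-m_j^N\le C\mu\,m_j^N,\qquad p\le j\le2p .
\end{equation}

The first mode does not contribute to the differences
\[
D_N-E_N=\sum_{k\le N}\mu_k(a_k-1)u_k^2,\qquad E_N-S_N=\sum_{k\le N}\mu_k(1-\mu_kq_k)u_k^2 .
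\]
Both lie in $[0,V]$, and both increase by at most $\mu V$ when $N$ is replaced by $\infty$. Thus $A^N=\av{E_N^{j-1}(D_N-E_N)}$ satisfies $0\le A^N\le A^\infty\le v_j$, and \eqref{eq:powers} gives $A^\infty-A^N\le(1+\kappa_2)\mu v_j$. Since $d_j^N=1+A^N/m_j^N$, we deduce from \eqref{eq:m} that
\[
|d_j^N-d_j^\infty|\le C\mu g_j,\qquad p<j\le2p .
\]
The same argument for $\av{E_N^{j-2}(E_N-S_N)}$ gives $|s_j^N-s_j^\infty|\le Cj\mu g_{j-1}$.

Now $d_j^N,d_j^\infty\ge1$. Also $\av{E_N^{j-2}S_N}\ge\av{u_1^{2j-2}}\ge x_{j-1}$, so $s_j^N,s_j^\infty\ge cj$ by \eqref{eq:m}. Consequently
\begin{equation}\label{eq:ds}
\big|\ln(d_j^N/d_j^\infty)\big|+\big|\ln(s_j^N/s_j^\infty)\big|\le C\mu(g_j+g_{j-1}),\qquad p<j\le2p .
\end{equation}

\medskip\noindent\emph{Step 4: cancellation.}
For $\Phi=E$, identity \eqref{eq:identity} reads $m_j^\infty d_j^\infty=m_{j-1}^\infty s_j^\infty+R_j^E$. Here $m_{j-1}^\infty s_j^\infty\ge(j-1)x_{j-1}$, so \eqref{eq:rem} gives
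\[
\Big|\ln\frac{m_{j-1}^\infty s_j^\infty}{m_j^\infty d_j^\infty}\Big|\le\frac{2\delta}{j-1}\le\delta .
\]
Since $\hat\theta_j=m_{j-1}^Ns_j^N/(m_j^Nd_j^N)$, this and \eqref{eq:ds} show that
\[
\Big|\ln\hat\theta_j-\ln\frac{m_{j-1}^N}{m_{j-1}^\infty}+\ln\frac{m_j^N}{m_j^\infty}\Big|\le\delta+C\mu(g_j+g_{j-1}).
\]
Sum over $p<j\le2p$. The ratios of moments telescope, and the two that remain contribute at most $C\mu$ by \eqref{eq:m}. With \eqref{eq:key} we obtain $p\,|\ln\hat\theta^{(p)}|\le p\delta+C\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Consider first one block, of length $h=T/n\ge C_2\delta^{-2}e^{C_2/(\delta N)}$, on which the initial enstrophy is at most $z_*$. We claim that $|\ln\hat\theta^{(p)}|\le\delta$ with probability at least $1-\eta$.

In cases (a) and (b) this follows from Proposition~\ref{prop:block} with $\delta/2$ in place of $\delta$, since $\mu_{N+1}\le C/N$. We choose first $C_1$ and then $C_2$ large. In case (c) we have $\av{D_\infty}=\epsilon_E/2+R_1^E$ and $0\le D_\infty-D_N\le\mu_{N+1}V$. Bounding $v_1$ by \eqref{eq:Zrec}, we get
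\[
|\hat\theta_1^{-1}-1|\le C\big(\mu_{N+1}+|R_1^E|+|R_1^Z|\big).
\]
For large $C_1,C_2$ this is at most $\delta/2$ with probability at least $1-\eta$, which proves the claim.

Let $I_i$ be the indicator of the event that $|\ln\hat\theta^{(p)}|>\delta$ on the $i$-th block, and let $Z_i=Z(ih)$. After conditioning on an event in $\cF_{ih}$, the process $U(ih+\cdot)$ is again a conservative solution that satisfies the same assumption. Hence $\bE[I_{i+1}\mid\cF_{ih}]\le\eta$ on $\{Z_i\le z_*\}$.

Put $\zeta_i=Z_i/(e^4\epsilon_Z)$. We may assume that $h\ge2$, and then \eqref{eq:decay} gives
\[
\bE\big[e^{4I_{i+1}}(1+\zeta_{i+1})\mid\cF_{ih}\big]\le\bE\big[e^{4I_{i+1}}\mid\cF_{ih}\big]+\zeta_i+\tfrac12 .
\]
The first term on the right is at most $1+e^4\eta=3/2$ if $Z_i\le z_*$, and at most $e^4\le\zeta_i$ otherwise. In both cases the right side is at most $e(1+\zeta_i)$. By iteration,
$\bE\exp(4\sum_{i\le n}I_i)\le e^n(1+\bE\zeta_0)$.
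The median can fail only if $\sum_{i\le n}I_i\ge n/2$, so \eqref{eq:upper} follows from Markov's inequality.
\end{proof}

To obtain a test, apply Theorem~\ref{th:upper} with $\delta/3$ in place of $\delta$ and $n=\lceil\ln(2/\alpha)\rceil$, and take
\begin{equation}\label{eq:test}
R=\big\{\hat\theta^{(p,n)}>\sqrt{\theta_0\theta_1}\big\}.
\end{equation}
Since $\delta/3<\frac12\ln(1+\delta)$, both errors are at most $2e^{-n}\le\alpha$. Cases (a) and (c) give the upper bound in Theorem~\ref{th:main}(i). Cases (a) and (b), with $N=1$, give the following.

\begin{corollary}\label{cor:NS}
Consider the Navier--Stokes equation \eqref{eq:spde}, \eqref{eq:NS} with $\gamma>1$ and a nonrandom $U_0$ such that $\theta_1\|U_0\|^2\le\sigma^2\epsilon_Z$. Let $\delta\in(0,1]$ and $\alpha\in(0,1/4]$. The test \eqref{eq:test} based on the single mode $u_1$ has Type~I and Type~II errors at most $\alpha$ whenever
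\[
\theta_0T\ge Ce^{C/\delta}\ln(1/\alpha).
\]
If $\gamma>\gamma_0(G)$, for instance if $G$ is a square and $\gamma\ge2$, then $C$ depends only on $G$ and $\gamma$. Otherwise it depends also on $\Rey=\sigma\theta_0^{-3/2}$.
\end{corollary}

\section{The role of the number of Fourier modes}\label{sec:N}

We prove the lower bounds by constructing finite nonlinearities that hide the viscosity. We normalize $\theta_0=\sigma=1$, so that $\theta_1=1+\delta$. Fix a Lipschitz function $\chi:\bR\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. We need two standard estimates.

The first compares laws. Let $I$ be a finite set of indices, and let $\bQ$ be the law on $C([0,T];\bR^I)$ of the solution of $dx_k=f_k(x)dt+\sqrt{q_k}\,dw_k$, where $f$ is locally Lipschitz and $x\cdot f(x)\le0$. Let $\bQ'$ be the law of a process with the same noise and initial distribution, and with drift $f(x)+r(t)$. Put $J=\int_0^T\sum_kr_k^2/q_k\,dt$, evaluated along the latter process. Then, for every $y>0$,
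\begin{equation}\label{eq:girsanov}
\KL(\bQ'\|\bQ)\le\tfrac12\bE J,\qquad d_{TV}(\bQ',\bQ)\le\sqrt y+\bP(J\ge y).
\end{equation}
To see this, switch $r$ off when the integral reaches $y$ and apply Girsanov's theorem. Then use lower semicontinuity of the Kullback--Leibler divergence for the first bound, and Pinsker's inequality for the second.

The second estimate bounds an occupation time. Suppose that a mode satisfies \eqref{eq:modes} with $u_kb_k\ge-q_k/8$. For $\varepsilon\in(0,1]$, the drift of $(u_k^2+\varepsilon^2)^{3/4}$ is then at least
$\frac3{16}q_k(u_k^2+\varepsilon^2)^{-1/4}-\frac32\theta a_k|u_k|^{3/2}$.
It follows that
\begin{equation}\label{eq:occupation}
\int_0^T\bP(|u_k|\le2\varepsilon)\,dt\le C'\sqrt\varepsilon,
\end{equation}
where $C'$ depends only on $k,\theta,T$ and a bound for $\sup_{t\le T}\bE u_k^2$.

The next lemma says which drifts can be produced by sending energy and enstrophy to two unobserved modes.

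\begin{lemma}\label{lem:real}
Let $I$ be finite, and let $j,l\notin I$ with $\mu_l<\mu_j$. Let $g:\bR^I\to\bR^I$ be locally Lipschitz, with
\begin{equation}\label{eq:cone}
\sum_{k\in I}(\mu_k-\mu_l)x_kg_k(x)\le0\le\sum_{k\in I}(\mu_k-\mu_j)x_kg_k(x).
\end{equation}
Let $\bE\|U_0\|^2<\infty$, and let $\bQ_{\theta,g}$ be the law on $[0,T]$ of the solution of
\[
dx_k=(-\theta a_kx_k+g_k(x))\,dt+\sqrt{q_k}\,dw_k,\qquad x_k(0)=u_k(0),\qquad k\in I .
\]
There are finite nonlinearities $B^\varepsilon$, not depending on $\theta$, for which the law of $(u_k)_{k\in I}$ converges to $\bQ_{\theta,g}$ in total variation as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
Define $\pi_j(x)$ and $\pi_l(x)$ by
\[
\pi_j+\pi_l=-\sum_{k\in I}x_kg_k,\qquad\mu_j\pi_j+\mu_l\pi_l=-\sum_{k\in I}\mu_kx_kg_k .
\]
Condition \eqref{eq:cone} says that $\pi_j,\pi_l\ge0$. In particular $x\cdot g\le0$, so $\bQ_{\theta,g}$ is well defined. With $x=(u_k)_{k\in I}$, set
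\[
B^\varepsilon(U)=\chi(u_j/\varepsilon)\chi(u_l/\varepsilon)\Big(\sum_{k\in I}g_k(x)h_k+\frac{\pi_j(x)}{u_j}h_j+\frac{\pi_l(x)}{u_l}h_l\Big).
\]
This is a finite nonlinearity. By \eqref{eq:balance}, $\sup_{t\le T}\bE\|U\|^2$ is bounded and $\sup_{t\le T}\|U\|$ is tight, uniformly in $\varepsilon$. Since $u_jb_j\ge0$ and $u_lb_l\ge0$, \eqref{eq:occupation} shows that the expected time during which $\chi(u_j/\varepsilon)\chi(u_l/\varepsilon)\ne1$ tends to zero. Thus $J\to0$ in probability in \eqref{eq:girsanov}.
\end{proof}

To prove the lower bound on the time, we let a steady flux of enstrophy leave the observed modes. By redirecting it between the two unobserved modes, the smaller viscosity can imitate the larger one exactly, except during rare excursions.

\begin{theorem}\label{th:lower}
For all $N\ge1$, $\delta\in(0,1]$ and $\alpha\in(0,1/4]$,
\[
\theta_0T^*\ge c\,\delta^{-2}e^{c/(\delta N)}\ln(1/\alpha).
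\]
This remains true if $\cH_0$ and $\cH_1$ are restricted to finite nonlinearities.
\end{theorem}

\begin{proof}
More modes can only reduce $T^*$. After a change of $c$, we may therefore assume that $\mu_{N+1}\le\mu_7/2$. Let $I=\{1,\dots,N\}$ and $j=N+1$, and choose $l$ with $\mu_l\le\mu_j/2$. Put $\rho_k=\mu_k-\mu_j$, which is nonnegative on $I$. All sums in this proof run over $I$. Under both hypotheses let the $u_k(0)$ be independent centered Gaussian variables with variances $q_k/(2\theta_1a_k)$. This initial law is allowed by $\cH_0$ and $\cH_1$.

For the viscosity $\theta_1$, let $\omega(x)=\frac18q_2\,\chi(x_1/\varepsilon)\chi(x_2/\varepsilon)$ and
\[
g_1^1=\frac{\mu_2-\mu_l}{1-\mu_l}\,\frac\omega{x_1},\qquad g_2^1=-\frac\omega{x_2},\qquad g_k^1=0\quad(k\ge3).
\]
The left sum in \eqref{eq:cone} is zero, and the right sum is
\[
\Gamma(x)=\frac{(\mu_j-\mu_l)(1-\mu_2)}{1-\mu_l}\,\omega(x)\ge0 .
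\]
We have $\Gamma\ge c\mu_j$ when $|x_1|,|x_2|\ge2\varepsilon$.

For the viscosity $\theta_0$, put $\cD=\sum a_k\rho_kx_k^2$, $\cS=\sum q_k\rho_k^2x_k^2$ and
\[
g_k^0=g_k^1-\delta a_kx_k+r_k,\qquad r_k=\phi\,q_k\rho_kx_k,\qquad\phi=(\delta\cD-\Gamma)_+/\cS,
\]
with $\phi=0$ when $\cS=0$. Near $\{\cS=0\}$ we have $\Gamma=0$. There $r$ is a function of the coordinates with $\rho_k>0$ that is homogeneous of degree one and smooth away from the origin. Hence $g^0$ is locally Lipschitz.

Let us check \eqref{eq:cone} for $g^0$. The right sum is $\Gamma-\delta\cD+(\delta\cD-\Gamma)_+\ge0$. The left sum is
\begin{equation}\label{eq:left}
(\phi\cS-\delta\cD)+(\mu_j-\mu_l)\Big(\phi\sum q_k\rho_kx_k^2-\delta\sum a_kx_k^2\Big).
\end{equation}
The sequences $\rho_k$ and $q_k\rho_k/a_k$ are both nonincreasing. Chebyshev's sum inequality with the weights $a_kx_k^2$ gives $\cD\sum q_k\rho_kx_k^2\le\cS\sum a_kx_k^2$. Since $\phi\cS\le\delta\cD$, both terms of \eqref{eq:left} are nonpositive.

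The full drifts under $\bQ_0=\bQ_{\theta_0,g^0}$ and $\bQ_1=\bQ_{\theta_1,g^1}$ differ by exactly $r$, and $\sum r_k^2/q_k=\phi^2\cS$. By \eqref{eq:girsanov} and H\"older's inequality,
\begin{equation}\label{eq:KL}
\KL(\bQ_1\|\bQ_0)\le\frac{\delta^2}2\int_0^T\big(\bE\cS^{-2}\big)^{1/2}\big(\bE\cD^8\big)^{1/4}\,\bQ_1(\delta\cD>\Gamma)^{1/4}\,dt,
\end{equation}
where the expectations are taken under $\bQ_1$.

Under $\bQ_1$ the modes $k\ge3$ are independent stationary Ornstein--Uhlenbeck processes, independent of $(x_1,x_2)$. Since $\cS\ge c\sum_{k=3}^7x_k^2$, and a $\chi^2$ variable with five degrees of freedom has a finite moment of order $-2$, we get $\bE\cS^{-2}\le C$. Next, $x_1g_1^1+x_2g_2^1\le0$, so the computation in Lemma~\ref{lem:moments} gives $\bE e^{(x_1^2+x_2^2)/4}\le C$. For $k\ge3$ the variable $a_kx_k^2$ is $q_k/(2\theta_1)$ times a squared standard Gaussian, and $\sum_kq_k<\infty$. Therefore $\bE e^{c\cD}\le C$, uniformly in $t,N,\delta,\varepsilon$. It follows that $\bE\cD^8\le C$ and
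\[
\bQ_1(\delta\cD>\Gamma)\le Ce^{-c\mu_j/\delta}+\bQ_1\big(\min(|x_1|,|x_2|)\le2\varepsilon\big).
\]
By \eqref{eq:occupation}, the time integral of the last term tends to zero with $\varepsilon$. As $\mu_j\ge c/N$, \eqref{eq:KL} yields
\[
\limsup_{\varepsilon\to0}\KL(\bQ_1\|\bQ_0)\le C\delta^2Te^{-c/(\delta N)}.
\]

Suppose now that a test has both errors at most $\alpha$ for all finite nonlinearities. By Lemma~\ref{lem:real}, the same is true of its errors under $\bQ_0$ and $\bQ_1$. The data processing inequality then gives
$\KL(\bQ_1\|\bQ_0)\ge(1-2\alpha)\ln\frac{1-\alpha}\alpha\ge\frac13\ln\frac1\alpha$.
Comparing the last two bounds proves the theorem.
\end{proof}

It remains to prove Theorem~\ref{th:main}(ii). When the forcing is concentrated beyond the observed band, a nonlinearity can hold all observed modes near zero. The same nonlinearity then serves both hypotheses.

\begin{theorem}\label{th:block}
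Let $\lambda_f>\lambda_{N+1}$ and $U_0=0$. For every $T$ there are finite nonlinearities for which the laws of $(u_1,\dots,u_N)$ on $[0,T]$ under $\theta_0$ and $\theta_1$ are arbitrarily close in total variation. In particular, $T^*=\infty$.
\end{theorem}

\begin{proof}
Let $j=N+1$ and $\rho_k=\mu_k-\mu_j$. The assumption says that $\sum_kq_k\rho_k<0$. Choose $m>j$ such that $\epsilon_I=\sum_{k\in I}q_k\rho_k<0$ for $I=\{1,\dots,m\}\setminus\{j\}$, and put $l=m+1$. Then $\mu_l<\mu_j$. In this proof constants may depend on $I$ and $T$.

Let $P^\pm=\sum_{k\in I}(\rho_k)_\pm x_k^2$ and $W=P^+-P^-$. For $L>0$ set
\[
g_k=-Lx_k\quad\text{if }\rho_k\le0,\qquad g_k=-Lx_k\min(1,P^-/P^+)\quad\text{if }\rho_k>0,
\]
the latter being zero when $P^+=0$. This map is Lipschitz. The left inequality in \eqref{eq:cone} holds term by term, and the right sum equals $LW_-\ge0$.

By Lemma~\ref{lem:real}, it suffices to show that $\KL(\bQ_{\theta_1,g}\|\bQ_{\theta_0,g})\to0$ as $L\to\infty$. By \eqref{eq:girsanov}, this follows once we prove that, under $\bQ_{\theta_1,g}$,
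\begin{equation}\label{eq:frozen}
\bE\int_0^T|x|^2\,dt\to0 .
\end{equation}

Since $x\cdot g\le0$, all moments of $|x(t)|$ are bounded uniformly in $L$. It\^o's formula for $|x|^2$ gives
\[
2L\,\bE\int_0^T\sum_{\rho_k\le0}x_k^2\,dt\le\epsilon_ZT .
\]
In particular $\bE\int_0^TP^-dt\to0$. As $P^+\le W_++P^-$, it remains to control $W_+$.

On $\{W>0\}$ the term $g$ does not contribute to the drift of $W$. That drift is at most $-2W+CP^--|\epsilon_I|$, and the rate of quadratic variation is at most $4W+8P^-$. Let $\varkappa=\min(1,|\epsilon_I|/2)$ and $\varepsilon>0$, and define $f$ by
\[
f(0)=0,\qquad f'(y)=(y_++\varepsilon)^\varkappa-\varepsilon^\varkappa .
\]
For $y>0$ we have $2yf''(y)\le|\epsilon_I|f'(y)+2\varepsilon^\varkappa$, $f'(y)\le y^\varkappa$ and $f''(y)\le\varepsilon^{\varkappa-1}$. It\^o's formula applies because $f'$ is Lipschitz. The drift of $f(W)$ is at most
\[
-2W_+f'(W)+2\varepsilon^\varkappa+\big(CW_+^\varkappa+4\varepsilon^{\varkappa-1}\big)P^- .
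\]
The expected time integral of the last term tends to zero as $L\to\infty$, by the Cauchy--Schwarz inequality and the moment bounds. Since $f\ge0$ and $W(0)=0$,
\[
\limsup_{L\to\infty}\bE\int_0^TW_+f'(W)\,dt\le\varepsilon^\varkappa T .
\]
Finally, $W_+^{1+\varkappa}\le W_+f'(W)+\varepsilon^\varkappa W_+$. Letting $\varepsilon\to0$, we get $\bE\int_0^TW_+^{1+\varkappa}dt\to0$. This proves \eqref{eq:frozen}.
\end{proof}

Theorems~\ref{th:upper}, \ref{th:lower} and~\ref{th:block} together prove Theorem~\ref{th:main}.

\section{Concluding remarks}\label{sec:end}

\textsc{On discrete sampling.} The estimator uses only time averages. For $\beta\le1$, Theorem~\ref{th:upper} remains valid, with a larger $C_2$, if each block is sampled at $m\ge C_2\delta^{-2}e^{C_2/(\delta N)}$ independent uniform times, independent of the flow.

Indeed, $D_N\le Z$ in this case, so each integrand in \eqref{eq:thetaj} is at most $Z^i$, where $i\in\{j-1,j\}$ is its degree. By Lemma~\ref{lem:moments}, its sample mean has mean absolute error at most $C4^ii!/\sqrt m$. On $\Omega_0$ its time average is at least $x_i\ge c_02^{-i}i!$, by \eqref{eq:rem}. In case (c) the only average is $\av{D_N}$, which is bounded below on the event used in the proof. So all relative errors are at most a small multiple of $\delta$, with probability as close to one as we wish. The proof of Theorem~\ref{th:upper} then goes through after $\eta$ is halved in the estimates for one block. In cases (a) and (c), the number of samples does not depend on the Reynolds number.

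\bigskip
\noindent\textsc{On the need for two invariants.} If only one of the two relations \eqref{eq:balance} is required, then $T^*=\infty$ for every $N$. The drifts $g^1=0$ and $g_k^0=-\delta a_kx_k$ satisfy $\bQ_{\theta_1,g^1}=\bQ_{\theta_0,g^0}$. With one invariant, the construction of Lemma~\ref{lem:real} needs only one unobserved mode, and it applies to $g^0$ because $x_kg_k^0\le0$. Conservation of energy alone therefore cannot separate the viscosity from an unknown nonlinearity.

\bigskip
\noindent\textsc{On composite hypotheses.} The estimator in Theorem~\ref{th:upper} does not use the value of $\theta$, so \eqref{eq:upper} is a confidence interval. In particular, the test \eqref{eq:test} keeps its error bound against all $\theta\ge\theta_1$, provided that $\theta\,\bE\|U_0\|^2\le\sigma^2\epsilon_Z$.

\bigskip
\noindent\textsc{On open problems.} We have not determined whether $T^*$ is finite when $\lambda_2\le\lambda_f\le\lambda_{N+1}$ and $N<C/\delta$. We have not optimized the constants. A test that uses the particular form \eqref{eq:NS} of the nonlinearity might need less time than Theorem~\ref{th:lower} indicates. Finally, no-slip boundaries generate enstrophy, and our argument does not cover them.

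\end{document}
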